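# Learning Classes of Partially Monotone Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum and Blum (1975) proved that the approximations to the halting problem $K$ given by monotone complexity functions are reliably $EX$-learnable. Stephan and Zeugmann (2002) obtained $EX$-learnability for every r.e. set in place of $K$, and showed that it can be lost if monotonicity is dropped. We determine how much monotonicity is needed by requiring it only along a recursive partial order contained in the usual order of the natural numbers.

The resulting classes are $EX$-learnable for all r.e. sets and all complexity measures if and only if the order has no infinite antichain recursive in $K'$. Hence well-partial orders, such as the subsequence order and the graph minor order, suffice. If such an antichain exists, then even $BC$-learning fails for some r.e. set under every interpolating measure.

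For the halting problem itself the exact condition is strictly weaker, whereas reliable learning forces the order to be almost linear. Finally, some non-recursive set has $BC$-learnable approximations under all measures if and only if the order has arbitrarily long finite chains. For $EX$-learning an infinite chain is necessary.

## 1 Introduction

In Gold's [8] model of inductive inference, a learner reads the values of a recursive function one after the other and conjectures programs for it. It $EX$-learns the function if the conjectures stabilize on a correct program, and it $BC$-learns the function if almost all conjectures are correct (cf. [4]).

Blum and Blum [1] found a learnable class whose definition involves no self-reference. Take a complexity function $\Phi_i$, and answer the question "$x\in K$?" by running the relevant computation with resource bound $\Phi_i(x)$. Their class $\mathcal B$ consists of the approximations obtained in this way from the total and *monotone* $\Phi_i$. Stephan and Zeugmann [16] defined the analogous class $\mathcal U(A)$ for every r.e. set $A$ and proved it to be $EX$-learnable under every complexity measure. They also observed that the monotonicity requirement had never been motivated, and studied the classes $\tilde{\mathcal B}$ and $\tilde{\mathcal U}(A)$ defined without it. These are learnable under certain artificial measures, but may fail to be even $BC$-learnable.

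So the two extremes are understood. However, if the inputs are strings, tuples or graphs, then monotonicity in the code number compares many objects that have nothing to do with each other. It is more natural to demand only that an input gets at least as many resources as each of its *parts*. A part may be a prefix, a subsequence, a divisor, a subgraph or a minor. Each such partial order $\sqsubseteq$ yields a class $\mathcal U_\sqsubseteq(A)$ between $\mathcal U(A)$ and $\tilde{\mathcal U}(A)$. These classes do not seem to have been considered, and we ask the following.

(1) For which orders are the approximations to *every* r.e. set learnable, whatever the measure?

(2) For which orders does this hold for at least *one* non-recursive r.e. set?

The first question is decided by antichains. Learning always succeeds if and only if there is no infinite antichain recursive in $K'$, that is, in the *second* jump of the empty set (cf. Theorem 9). The condition is the same for $EX$ and $BC$. It also remains the same if one considers just a single natural measure such as work space. Thus subsequences and minors provide enough monotonicity, while prefixes, divisors and subgraphs do not (cf. Corollary 10). The main difficulty is the necessity, since an r.e. set has to be built from an antichain that need not even be computable in the limit.

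One might expect the halting problem to be the hardest case, but it is not. Its approximations are learnable under all measures if and only if the upward closure of every infinite $K'$-recursive antichain meets every infinite recursive set (cf. Theorem 12). We construct an order that separates the two conditions. It also shows that $K'$ cannot be replaced by $K$ in Theorem 9 (cf. Theorem 13). Moreover, we characterize the orders for which Blum and Blum's reliability result survives (cf. Theorem 14).

The second question is a matter of chains. For $BC$, arbitrarily long finite chains are necessary and sufficient (cf. Theorem 15). For $EX$, an infinite chain is necessary and an infinite recursive chain is sufficient (cf. Theorem 16).

The closest earlier work is [16], and we indicate below where its techniques are used. Well-quasi-orders have entered inductive inference before, for example in the work of Shinohara and Arimura [14] and of Fenner, Gasarch and Postow [7]. There they give structure to the target languages, whereas here they restrict the resource bounds. The complexity of chains and antichains in recursive orders has been studied for its own sake by Herrmann [10], and effective versions of well-quasi-orders by Cholak, Marcone and Solomon [5].

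## 2 Preliminaries

For recursion theory we refer to Soare [15]. We write $\mathcal R$ for the class of recursive functions, $c_A$ for the characteristic function of $A$, and $f[x]$ for $(f(0),\dots,f(x-1))$. The oracle $K'$ decides $\Pi_2$ questions, and the sets r.e. in $K'$ are the $\Sigma_3$ sets.

In inequalities, undefined values are read as $\infty$. A partial function $t$ has a *recursive graph* if "$t(x)\le s$" is decidable for $x,s\in\mathbb N$. A numbering $\theta=(\theta_e)_{e\in\mathbb N}$ has a recursive graph if this holds uniformly in $e$.

A *complexity measure* $(\varphi,\Phi)$ consists of a Gödel numbering $\varphi$ and a numbering $\Phi$ with recursive graph such that $\varphi_i$ and $\Phi_i$ always have the same domain [2]. It is *interpolating* if overwriting a finite initial segment of any $\Phi_i$ by arbitrary natural numbers yields some $\Phi_j$. The work space of Turing machines is an example [16, Section 6]. We use $\hat\Phi$ for the running time of Turing machines, so every recursive function is majorized by some total $\hat\Phi_j$.

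DEFINITION 1 ([1,4,8]). A recursive machine $M$ *$EX$-learns* $f\in\mathcal R$ if the sequence $M(f[n])$ converges to a program for $f$. It *$BC$-learns* $f$ if almost all $M(f[n])$ are programs for $f$. It is *reliable* if it $EX$-learns every $f\in\mathcal R$ on which it converges. $EX$ and $BC$ denote the families of classes learned in the respective sense by a single machine, and $\mathcal REX$ denotes the family of classes $EX$-learned by a reliable machine.

Let $P_0,P_1,\dots$ list the partial recursive functions on finite sequences. We say that $P_e$ *predicts* $f$ if $P_e(f[x])$ is defined and equal to $f(x)$ for almost all $x$. Three simple facts will be used.

- **(F1)** If $M$ $BC$-learns a class, then one $P_e$ predicts all its members, namely $\sigma\mapsto\varphi_{M(\sigma)}(|\sigma|)$.
- **(F2)** Adding a fixed recursive function to all members of a class does not affect whether the class is in $BC$.
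- **(F3)** For every numbering $\theta$ with recursive graph, there is a measure having all $\theta_e$ among its complexity functions [16, Lemma 1].

DEFINITION 2. An *admissible order* is a recursive partial order $\sqsubseteq$ on $\mathbb N$ such that $x\sqsubseteq y$ implies $x\le y$. A *clock* is a function $t\colon\mathbb N\to\mathbb N\cup\{\infty\}$ such that $x\sqsubseteq y$ implies $t(x)\le t(y)$. A *clock family* is a numbering of clocks that has a recursive graph.

The orders named in the introduction become admissible when the objects are numbered by increasing size. From now on $\sqsubseteq$ is admissible, and the words chain, antichain and maximal refer to it. We set
$$Up(X)=\{y\mid (\exists x\in X)\,[x\sqsubseteq y]\},\qquad Up(x)=Up(\{x\}).$$
The *hull* of $t$ is the clock $y\mapsto\max\{t(x)\mid x\sqsubseteq y\}$. It is total iff $t$ is. Taking hulls turns a numbering with recursive graph into a clock family.

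If $Up(x)\cap D$ is finite and non-empty, then its largest member is maximal in $D$ and is at least $x$. This gives a fourth fact.

- **(F4)** If $D$ has only finitely many maximal elements, then there are only finitely many $x$ such that $Up(x)\cap D$ is finite and non-empty.

DEFINITION 3. A *timing* of an r.e. set $A$ is a partial function $T$ with domain $A$ and recursive graph. For $t\colon\mathbb N\to\mathbb N\cup\{\infty\}$ let
$$[T\le t](x)=\begin{cases}1,&\text{if }x\in A\text{ and }T(x)\le t(x);\\0,&\text{otherwise.}\end{cases}$$
Given a measure, let
$$\mathcal U_\sqsubseteq(T)=\{[T\le\Phi_i]\mid \Phi_i\text{ is a total clock}\}.$$
We write $\mathcal U_\sqsubseteq(A)$ for this class if $T(a_s)=s$ for a one-one recursive enumeration $a_0,a_1,\dots$ of $A$. We write $\mathcal B_\sqsubseteq$ if $T(x)=\Phi_x(x)$, in which case $A$ is the halting problem $K$ of $\varphi$.

The notation $\mathcal U_\sqsubseteq(A)$ presupposes that $A$ is infinite, and enumerations are always one-one and recursive. If $\sqsubseteq$ is $\le$, we get the classes $\mathcal U(A)$ and $\mathcal B$ of [1,16]. If it is equality, we get $\tilde{\mathcal U}(A)$ and $\tilde{\mathcal B}$.

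## 3 A Sufficient Condition for $EX$-Learnability

Within this section, fix a measure and a timing $T$ of an r.e. set $A$. We start from the elimination procedure of [16, Theorem 9]. Call an index $i$ *rejected* for a total function $f$ if one of the following holds.

- **(R1)** There are $x\sqsubseteq y$ with $\Phi_i(y)<\Phi_i(x)$.
- **(R2)** There is an $x\in A$ with $f(x)\ne[T\le\Phi_i](x)$.

LEMMA 1. *For $f\in\mathcal U_\sqsubseteq(T)$, the least index $i$ that is not rejected exists and can be found in the limit from $f$. For this $i$, the function $\Phi_i$ is a clock and $f=[T\le\Phi_i]$.*

*Proof.* Both conditions are r.e. relative to $f$, since $\Phi$ has a recursive graph. An index of a total clock generating $f$ satisfies neither. The last assertion holds because $f$ vanishes outside $A$. ∎

The clock found may take the value $\infty$, so it does not yet give a program for $f$. For an r.e. set $B$ disjoint from $A$ we define

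$g_i^B(x)=$ "Search in parallel until $x\in A$, $x\in B$ or $\Phi_i(x)<\infty$ has been verified. Then output $[T\le\Phi_i](x)$."

In each of the three cases the output can be computed. Whether the search terminates is governed by the upward closed set
$$Z(A)=\{z\mid A\cap Up(z)\text{ is recursive}\}.$$

LEMMA 2. *If $Z(A)\subseteq A\cup B$ for an r.e. set $B$ disjoint from $A$, then $\mathcal U_\sqsubseteq(T)\in EX$.*

*Proof.* Let $f\in\mathcal U_\sqsubseteq(T)$ and let $i$ be as in Lemma 1. Suppose $\Phi_i(x)=\infty$. Then $\Phi_i$ is infinite on all of $Up(x)$, so the recursive function $f$ agrees with $c_A$ there. Hence $x\in Z(A)\subseteq A\cup B$. Consequently, $g_i^B$ is total and equal to $f$. ∎

THEOREM 3. *If $Z(A)$ contains no infinite $K'$-recursive antichain, then $\mathcal U_\sqsubseteq(T)\in EX$.*

*Proof.* If $Z(A)=Up(F)$ for a finite set $F$, then $Z(A)$ and $A\cap Z(A)$ are recursive, and Lemma 2 applies with $B=Z(A)\setminus A$.

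Otherwise, $Z(A)\setminus Up(F)$ is infinite for every finite $F\subseteq Z(A)$. The set $Z(A)$ is $\Sigma_3$. So, using $K'$, we can successively find $z_0<z_1<\cdots$ in $Z(A)$ with $z_{n+1}\notin Up(\{z_0,\dots,z_n\})$. By admissibility these numbers form an antichain. It is $K'$-recursive, being listed in increasing order. This contradicts the hypothesis. ∎

## 4 Antichains and Non-Learnability

The oracle $K'$ entered the last proof through a seemingly crude estimate. We now show that it is exactly the right oracle. For a numbering $\theta$ with recursive graph, let
$$\mathcal H(T,\theta)=\{[T\le\theta_e]\mid\theta_e\text{ is total}\}.$$

DEFINITION 4. An *obstruction* $(R,A,T,\theta)$ consists of an infinite recursive set $R$, an r.e. set $A$ disjoint from $R$, a timing $T$ of $A$ and a clock family $\theta$ such that

(1) $T(x)>x$ and $\theta_e(x)\ge x$ for all $e,x$, and

(2) $\mathcal H(T,\theta)\notin BC$.

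It is *quiet* if (2) remains true when only those $\theta_e$ are used that are the identity on $R$.

The set $R$ is spare room. It will be used here to slow down an enumeration, and in Section 5 to accommodate a Gödel numbering.

We need two constructions of obstructions. The first rests on the following lemma, which adapts the diagonalization of [16, Theorem 15] so that it respects deadlines $d(x)$.

LEMMA 4. *Let $T$ be a timing of a non-recursive set $A$. Let $d$ have a recursive graph, with $d(x)\ge x$ for all $x$ and $x<T(x)\le d(x)$ for all $x\in A$. Then there is a numbering $\eta$ with recursive graph such that $x\le\eta_e(x)\le d(x)$ for all $e,x$, and $\mathcal H(T,\eta)\notin BC$.*

*Proof.* Fix a predictor $P_e$. We choose the elements of a set $G\subseteq A$ in stages, and $G_s$ denotes the set chosen before stage $s$.

Stage $s$: "Choose the least $x<s$, if any, such that $T(x)=s$, nothing was chosen at any of the stages $x,\dots,s-1$, and $P_e(c_{G_s}[x])$ outputs $0$ within $s$ steps."

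Claim 1. *$P_e$ does not predict $c_G$.*

If $x$ is chosen at stage $s$, then all numbers chosen later exceed $s$. Thus $c_G[x]=c_{G_s}[x]$, and $P_e$ errs at $x$. This settles the case that $G$ is infinite.

Suppose that $G$ is finite and $P_e$ predicts $c_G$. For all large $x$, the computation of $P_e(c_G[x])$ yields $0$, say after $r(x)$ steps. Every large $x\in A$ then satisfies $T(x)<r(x)$, since otherwise a number would be chosen at stage $T(x)$. So $A$ is recursive, a contradiction. This proves Claim 1.

Next, given $x$, let $v$ be the least number $v\ge x$ such that $d(x)=v$, or $T(x)=v+1$, or some number is chosen at stage $v+1$. Put $t(x)=v+1$ if $x$ itself is chosen at stage $v+1$, and $t(x)=v$ otherwise. If there is no such $v$, put $t(x)=\infty$. Furthermore, for each $s$ let $t_s(x)=T(x)$ for $x\in G_s$ and $t_s(x)=x$ elsewhere.

Let $\eta$ list the functions $t$ and $t_s$ for all $e$ and $s$. It has a recursive graph and obeys the required bounds.

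Claim 2. *$c_G\in\mathcal H(T,\eta)$.*

If $G$ is finite, then $c_G=[T\le t_s]$ for large $s$. If $G$ is infinite, then $t$ is total. Moreover, $t(x)=T(x)$ for $x\in G$ and $t(x)<T(x)$ for $x\in A\setminus G$. So $c_G=[T\le t]$. This proves Claim 2, and the lemma follows by (F1). ∎

LEMMA 5. *If some recursive set $D$ has infinitely many maximal elements, then there is a quiet obstruction.*

*Proof.* Split $D$ into infinite recursive sets $E$ and $R$ such that $E$ contains infinitely many maximal elements of $D$. For $x\in E$, let $d(x)$ be the least $y\in D$ with $x\sqsubset y$, or $\infty$ if there is none. For $x\notin E$, let $d(x)=x$.

If $\{x\in E\mid d(x)<\infty\}$ is not recursive, let $A$ be this set and let $T$ be the restriction of $d$ to it. Otherwise, $\{x\in E\mid d(x)=\infty\}$ is infinite and recursive. In this case let $A$ be a non-recursive r.e. subset of it, with any timing satisfying $T(x)>x$.

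Take $\eta$ from Lemma 4, and let $\theta_e$ be the hull of $\eta_e$. For $y\in D$ and $x\sqsubset y$ we have
$$\eta_e(x)\le d(x)\le y\le\eta_e(y).$$
Hence $\theta_e$ and $\eta_e$ agree on $D$. It follows that $\mathcal H(T,\theta)=\mathcal H(T,\eta)$ and that every $\theta_e$ is the identity on $R$. ∎

The second construction is the heart of the proof. It is a priority argument on a tree of strategies (cf. [15, Chapter XIV] for the method).

LEMMA 6. *Let $R$ be an infinite recursive set and let $z_0,z_1,\dots$ be a $K'$-recursive sequence. Put $C_n=Up(\{z_0,\dots,z_n\})$ and $C_{-1}=\emptyset$. If all sets $C_n\setminus(C_{n-1}\cup R)$ are infinite, then there is an obstruction. It can be chosen quiet if $R$ is disjoint from all $C_n$.*

*Proof.* We enumerate a set $A$ disjoint from $R$ such that, for every $n$, the function $c_{A\cap C_n}$ is recursive and is not predicted by $P_n$.

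The relation "$z_n=y$" is $\Sigma_3$. Hence there are uniformly r.e. sets $V_{n,y,w}$ such that $z_n=y$ iff $V_{n,y,w}$ is infinite for some $w$.

An *outcome* is a triple $(k,y,w)$ with $k\in\mathbb N\cup\{\infty\}$ and $y,w\in\mathbb N$. Fix an effective list of all outcomes. A *node* is a finite sequence of outcomes. A node is *left* of another one if they differ at some position and, at the first such position, its outcome comes earlier in the list.

Let $\alpha$ have length $n+1$ and entries $(k_m,y_m,w_m)$ for $m\le n$. Let $\alpha[m]$ be its prefix of length $m$. The node $\alpha$ guesses, for all $m\le n$, that $z_m=y_m$ and that $\alpha[m]$ enumerates exactly $k_m$ numbers into $A$. The root enumerates nothing. Put $C_\alpha=Up(\{y_0,\dots,y_n\})$, and let this set be empty for the root. The *territory* of $\alpha$ is $C_\alpha\setminus(C_{\alpha[n]}\cup R)$. Nodes file requests, and in return they receive witnesses from their territories.

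Stage $s$ consists of four steps.

1. Start at the root. Having reached a node $\beta$ of length $n<s$, consider the first $s$ outcomes $o=(k,y,w)$. Let $c$ be the number of earlier stages at which $\beta o$ was visited. Call $o$ *ready* if both of the following hold:
   - more than $c$ elements of $V_{n,y,w}$ appear within $s$ steps;
   - so far $\beta$ has enumerated exactly $k$ numbers (if $k<\infty$), or more than $c$ numbers (if $k=\infty$).

   Move to $\beta o$ for the first ready $o$. Stop if there is none or if length $s$ is reached. The nodes reached are *visited* at stage $s$.

2. Every node to the right of a visited node loses its witnesses and its pending requests.

3. In order of length, each visited node $\alpha$ of length $n+1$ files a new request. Then it enumerates into $A$ its least witness $x$, if any, such that
   - (i) $x$ exceeds all numbers that $\alpha$ has enumerated;
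   - (ii) every $\alpha[m]$ with $m\le n$ and $k_m=\infty$ has enumerated a number greater than $x$;
   - (iii) $P_n$ outputs $0$ within $s$ steps on the current value of $c_{A\cap C_\alpha}[x]$.

4. Among the pending requests of nodes whose territory contains $s$, take the oldest, if any. Delete it, and make $s$ a witness of its node.

So a number $x$ can become a witness only at the end of stage $x$, and only of one node. If $T(x)$ is the stage at which $x$ enters $A$, then $T$ is a timing with $T(x)>x$. Clearly, $A\cap R=\emptyset$.

Claim 1. *For every length there is a node that guesses correctly, is visited infinitely often, and has nodes to its left visited at only finitely many stages.*

The root is such a node. Let $\beta$ be one of length $n$. Call $(k,y,w)$ *true* if $V_{n,y,w}$ is infinite and $\beta$ enumerates exactly $k$ numbers altogether. True outcomes exist, and they satisfy $y=z_n$.

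By the definition of readiness, an outcome that is not true is taken at $\beta$ only finitely often. A true outcome that is taken only finitely often is ready at almost all visits of $\beta$. Hence the first true outcome $o$ is taken infinitely often, and $\beta o$ is as required. This proves Claim 1.

Fix such a node $\alpha$ of length $n+1$. Then $C_\alpha=C_n$, and we put $f=c_{A\cap C_n}$. Choose a stage $s_0$ after which no node left of $\alpha$ is visited and no $\alpha[m]$ with $m\le n$ and $k_m<\infty$ enumerates anything. Note that the territories of the proper extensions of $\alpha$ are disjoint from $C_n$.

Claim 2. *$f$ is recursive.*

Given $x\in C_n$, run the construction through stage $x$. If $x$ does not become a witness, then $x\notin A$. Otherwise, it becomes a witness of a node $\beta$, and there are three cases.

- The node $\beta$ is left of $\alpha$. This happens for only finitely many $x$, since these nodes file only finitely many requests altogether.
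- The node $\beta$ is right of $\alpha$. Then $x$ enters $A$ before the next visit of $\alpha$ or never.
- The node $\beta$ is one of the finitely many prefixes of $\alpha$, including $\alpha$ itself. Each of them enumerates its numbers in increasing order, and hence enumerates a recursive set.

This proves Claim 2.

Claim 3. *$P_n$ does not predict $f$.*

Suppose $\alpha$ enumerates $x$ after stage $s_0$. Then no number $y<x$ in $C_n$ enters $A$ later. Indeed, the nodes left of $\alpha$ are not visited again, and those to its right have just lost their witnesses. The node $\alpha$ itself obeys (i). Each of its proper prefixes has either finished or, by (ii), has already passed $x$. Hence $P_n(f[x])=0\ne f(x)$. So we are done if $\alpha$ enumerates infinitely many numbers.

Now assume that it enumerates only finitely many. After stage $s_0$, the node $\alpha$ loses neither requests nor witnesses. Each of its requests is served, because its territory is infinite and only finitely many requests are older. Thus $\alpha$ has infinitely many permanent witnesses $x$ exceeding all numbers it ever enumerates. These satisfy $f(x)=0$. If $P_n(f[x])=0$ for one of them, then (i), (ii) and (iii) would hold at all sufficiently late visits, and $\alpha$ would enumerate a further number. So $P_n$ fails at all these $x$. This proves Claim 3.

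It remains to supply the clocks. For each finite set $F$ and each $j$, take the hull of the function that equals $x+\hat\Phi_j(x)$ on $Up(F)$ and $x$ elsewhere. This hull is the identity outside $Up(F)$. Let $\theta$ list all these hulls.

By Claim 2, some total $\hat\Phi_j$ majorizes $T$ on $A\cap C_n$. For this $j$ and $F=\{z_0,\dots,z_n\}$, the corresponding clock is total and generates $c_{A\cap C_n}$. By Claim 3 and (F1), we have an obstruction. If $R$ misses all $C_n$, then the clocks just used are the identity on $R$. ∎

The two constructions together cover every case.

LEMMA 7. *If there is an infinite $K'$-recursive antichain $X$, then there is an obstruction. If, in addition, $Up(X)$ is disjoint from some infinite recursive set, then there is a quiet one.*

*Proof.* By Lemma 5 we may assume that every recursive set has only finitely many maximal elements.

Suppose $z_0,\dots,z_{n-1}\in X$ have been chosen, and let $D$ be the complement of $Up(\{z_0,\dots,z_{n-1}\})$. This set is recursive and contains all other elements of $X$. By (F4), there is a $z_n\in X\cap D$ such that $Up(z_n)\cap D$ is infinite. The oracle $K'$ can find one.

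For the first assertion, apply Lemma 6 to $R=Up(z_0)$ and the sequence $z_1,z_2,\dots$. For the second, apply it to the given recursive set and the sequence $z_0,z_1,\dots$. ∎

By (F3), an obstruction gives non-learnability for *some* measure. To reach *every* interpolating measure, we refine the fixed point argument in Claim 3 of the proof of [16, Theorem 2] so that it also gives upper bounds.

LEMMA 8. *Let $(R,A,T,\theta)$ be an obstruction. For every interpolating measure there is an enumeration of $A\cup R$ such that $\mathcal U_\sqsubseteq(A\cup R)\notin BC$.*

*Proof.* By the operator recursion theorem [3], we can simultaneously define programs $i(e)$ and partial recursive functions $h,u$ as follows. Let $h(0)=0$ and
$$u(s)=\max\big(\{h(s)\}\cup\{\Phi_{i(e)}(x)\mid e\le s,\ \theta_e(x)\le s\}\big),\qquad h(s+1)=u(s)+s+2 .$$
Only arguments $x\le s$ occur here, since $\theta_e(x)\ge x$. Furthermore,

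$\varphi_{i(e)}(x)=$ "Compute $m=\max(\{h(\theta_e(x))\}\cup\{\Phi_{i(e)}(y)\mid y\sqsubset x\})$. If $\Phi_{i(e)}(x)<m$, then diverge. Otherwise, output $0$."

Whenever $m$ is defined, the first alternative is contradictory, so $m\le\Phi_{i(e)}(x)<\infty$.

Suppose $h(0),\dots,h(s)$ are defined. Since each $\theta_e$ is a clock, induction on $x$ shows that $\Phi_{i(e)}(x)$ is defined whenever $\theta_e(x)\le s$. Thus $u(s)$ and $h(s+1)$ are defined. So $h$ and $u$ are total and increasing.

Let $\theta_e$ be total. Then $\Phi_{i(e)}$ is a total clock with $\Phi_{i(e)}(x)\ge h(\theta_e(x))$ for all $x$, and $\Phi_{i(e)}(x)\le u(\theta_e(x))$ for all $x\ge e$. Lower its values at the arguments $x<e$ to $h(\theta_e(x))$. The result $t$ is still a clock, and it is a complexity function by interpolation. For all $x$ it satisfies
$$h(\theta_e(x))\le t(x)\le u(\theta_e(x)).$$

Now we enumerate $A\cup R$. There are at most $s+1$ numbers $x$ with $T(x)=s+1$. Put them at the first of the positions $u(s)+1,\dots,h(s+1)-1$. Fill all remaining positions with the elements of $R$ in increasing order. The latter positions include $h(0),h(1),\dots$, so each $r\in R$ has a position of at most $h(r)\le t(r)$.

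Let $x\in A$ and $s=\theta_e(x)$. If $T(x)\le s$, then the position of $x$ is below $h(s)\le t(x)$. If $T(x)>s$, then it is above $u(s)\ge t(x)$. Hence $t$ generates the function $[T\le\theta_e]+c_R$, and the lemma follows by (F2). ∎

We can now answer the first question.

THEOREM 9. *For every admissible order $\sqsubseteq$ the following are equivalent.*

(a) *There is no infinite $K'$-recursive antichain.*

(b) *For every measure, every r.e. set $A$ and every enumeration of $A$, we have $\mathcal U_\sqsubseteq(A)\in EX$.*

(c) *There is an interpolating measure such that $\mathcal U_\sqsubseteq(A)\in BC$ for every r.e. set $A$ and every enumeration of $A$.*

*Proof.* By Theorem 3, (a) implies (b). Clearly, (b) implies (c). If (a) fails, then (c) fails by Lemmas 7 and 8. ∎

Note that if (a) fails, then one r.e. set serves for all interpolating measures. Only its enumeration depends on the measure.

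COROLLARY 10. *Assertion* (b) *holds for the componentwise order on $\mathbb N^k$, the subsequence order on strings over a finite alphabet, and the minor order on finite graphs. Assertion* (c) *fails for the prefix order and the factor order on $\{0,1\}^*$, for divisibility on the positive integers, and for the subgraph order.*

*Proof.* The first three orders have no infinite antichains, by the theorems of Higman [11] and of Robertson and Seymour [13]. Infinite recursive antichains in the others are given by the strings $10^n1$, the primes and the cycles. ∎

However, it is not necessary that all antichains be finite. For a recursive linear order $\le_L$ on $\mathbb N$, define an admissible order by
$$x\sqsubseteq_L y\iff x\le y\ \text{ and }\ x\le_L y .$$
A set is an antichain iff its increasing enumeration is $L$-descending. There is a recursive linear order that has infinite descending sequences but no hyperarithmetical one (cf. Harrison [9]). The associated order $\sqsubseteq_L$ has infinite antichains and nevertheless satisfies (b).

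## 5 The Case of the Halting Problem

We return to the set that Blum and Blum approximated. Since a measure includes a Gödel numbering, we have some freedom in placing the halting problem within the order.

LEMMA 11. *Let $R$ be an infinite recursive set, $T$ a timing of a set disjoint from $R$, $\theta$ a clock family and $q\in\mathcal R$. Then there are a measure and a function $g\in\mathcal R$ vanishing outside $R$ such that $[T\le\theta_e]+g\in\mathcal B_\sqsubseteq$ whenever $\theta_e$ is total and agrees with $q$ on $R$.*

*Proof.* Let $R=\{r_0<r_1<\cdots\}$. Use the indices $r_{2j}$ for a copy of any complexity measure, and put $\varphi_{r_{2e+1}}=\Phi_{r_{2e+1}}=\theta_e$. For $x\notin R$, let $\varphi_x=\Phi_x$ be constantly $T(x)$, and thus nowhere defined if $T(x)=\infty$.

This is a measure with $\Phi_x(x)=T(x)$ outside $R$. Let $g$ be the characteristic function of $\{x\in R\mid\Phi_x(x)\le q(x)\}$. ∎

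THEOREM 12. *For every admissible order $\sqsubseteq$ the following are equivalent.*

(a) *For every infinite $K'$-recursive antichain $X$, the set $Up(X)$ meets every infinite recursive set.*

(b) *$\mathcal B_\sqsubseteq\in EX$ for every measure.*

(c) *$\mathcal B_\sqsubseteq\in BC$ for every measure.*

*Proof.* Clearly, (b) implies (c). If (a) fails, then Lemma 7 gives a quiet obstruction. So (c) fails by (F2) and Lemma 11 with $q(x)=x$. Now assume (a), and fix a measure.

Claim 1. *Every recursive set has only finitely many maximal elements.*

Otherwise, split such a set $D$ into $E$ and $R$ as in Lemma 5. The maximal elements of $D$ lying in $E$ form an infinite co-r.e. antichain whose upward closure misses $R$. This contradicts (a) and proves Claim 1.

Claim 2. *There is an infinite recursive set $R$ such that $R\cap Up(z)$ is finite for every $z\in Z(K)$.*

By the operator recursion theorem with padding, there is an increasing $p\in\mathcal R$ that fits the following description. The values $p(0),p(1),\dots$ are handed out one after the other. The value $p(n)$ goes to the least $z\sqsubseteq p(n)$ minimizing $z+k_z$, where $k_z$ is the number of values that $z$ has received before. For this $z$ and $k=k_z$, the program $p(n)$ computes $\varphi_k(k)$ on every input.

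Let $R$ be the range of $p$, and suppose that $R\cap Up(z)$ is infinite. Then $z$ receives infinitely many values. Otherwise $z+k_z$ would have a final value $b$, and infinitely many values would go to numbers $z'$ with $z'+k_{z'}\le b$ at the time of receipt, which is impossible. Counting from $0$, the $k$-th value received by $z$ is in $K$ iff $k\in K$. So $K\cap Up(z)$ is not recursive. This proves Claim 2.

Suppose $Z(K)$ contains an infinite $K'$-recursive antichain $X$. By the two claims and (F4), we have $R\cap Up(z)=\emptyset$ for almost all $z\in X$. Deleting the exceptions from $X$ contradicts (a). Hence Theorem 3 yields (b). ∎

So the halting problem needs an infinite recursive set for its own universality, and an antichain does harm only if it leaves room for such a set. The next theorem shows that there need not be any room.

THEOREM 13. *There is an admissible order with the following properties.*

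(a) *It has an infinite $K'$-recursive antichain, but no infinite $K$-recursive one.*

(b) *$\mathcal B_\sqsubseteq\in EX$ for every measure.*

(c) *For every interpolating measure, some class $\mathcal U_\sqsubseteq(A)$ is not in $BC$.*

*Proof.* Let $W_{e,s}$ be the part of the $e$-th r.e. set $W_e$ enumerated within $s$ steps, with $W_{e,s}=\emptyset$ for $e\ge s$. We define labels $\ell_e(x)\in\{-1,0,1,\dots\}$ by recursion on $e$ and $x$.

Let $S$ be the set of numbers whose labels $\ell_0,\dots,\ell_{e-1}$ are the same as those of $x$. *Mark* $x$ at level $e$ if $W_{e,x}$ contains some $y\in S$ with $y<x$ that exceeds all elements of $S$ below $x$ marked at this level. If $x$ is marked, let $\ell_e(x)=-1$. Otherwise, let $\ell_e(x)$ be the number of marked elements of $S$ below $x$.

The labels are computable, and $\ell_e(x)=0$ for $e\ge x$. Order the numbers lexicographically by their label sequences, breaking ties by $<$. This gives a recursive linear order $\le_L$, and we take the order $\sqsubseteq_L$.

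Next, we define infinite recursive sets $\mathbb N=S_0\supseteq S_1\supseteq\cdots$, where $S_e$ consists of all numbers with certain first $e$ labels. Let $H_e$ be the set of numbers $L$-above $S_e$.

*Case 1.* $W_e\cap S_e$ is infinite. Then infinitely many elements of $S_e$ are marked at level $e$, and they form $S_{e+1}$. For each $k\ge0$, the elements of $S_e$ with $\ell_e(x)=k$ form a finite set that meets $W_e$. Thus $S_e\setminus S_{e+1}$ lies $L$-above $S_{e+1}$, has order type $\omega$, and contains infinitely many elements of $W_e$.

*Case 2.* $W_e\cap S_e$ is finite. Then only finitely many elements of $S_e$ are marked at level $e$, so almost all get the same label. These form $S_{e+1}$. The finitely many others lie $L$-below $S_{e+1}$.

By induction, every $H_e$ is well-ordered by $\le_L$, and only finitely many numbers lie $L$-below $S_e$. Hence, in both cases, if $W_e$ is infinite then so is $W_e\cap H_{e+1}$.

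Claim. *If $X$ is an infinite antichain and $W_e$ is infinite, then $Up(x)\cap W_e$ is infinite for some $x\in X$.*

Since $H_{e+1}$ is well-ordered, some $x\in X$ lies outside it, and thus $L$-below it. Then $x\sqsubseteq_L y$ for all $y\in W_e\cap H_{e+1}$ with $y\ge x$. This proves the claim, and (b) follows by Theorem 12.

The oracle $K'$ can distinguish the two cases and compute programs for the sets $S_e$. Case 1 occurs infinitely often. When it occurs, $\min S_e$ is unmarked, so it is smaller than and $L$-above all elements of $S_{e+1}$. These minima therefore form an infinite $K'$-recursive antichain, and (c) follows by Theorem 9.

Finally, suppose $z_0<z_1<\cdots$ is an antichain with a recursive approximation $z_n=\lim_v z_{n,v}$. Define $r_0<r_1<\cdots$ by searching, for each $s$, for some $v\ge s$ and a larger number $r_s\notin Up(\{z_{0,v},\dots,z_{s,v}\})$. The search succeeds, since any large $z_m$ qualifies for large $v$. Each $Up(z_n)$ contains only finitely many $r_s$, contrary to the claim. This completes the proof of (a). ∎

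Blum and Blum [1] proved not only $\mathcal B\in EX$ but $\mathcal B\in\mathcal REX$. This stronger property tolerates very little incomparability.

THEOREM 14. *We have $\mathcal B_\sqsubseteq\in\mathcal REX$ for every measure if and only if $Up(z)$ is cofinite for almost all $z$.*

*Proof.* Assume the condition. Every infinite $Up(z)$ then contains a cofinite $Up(z')$. So $Z(K)$ is the finite set of those $z$ for which $Up(z)$ is finite. Let $B=Z(K)\setminus K$. As in [16], we use an r.e. set $H$ such that $K$ and $H$ are disjoint and recursively inseparable. To (R1) and (R2) we add two further r.e. reasons for rejecting $i$.

- **(R3)** $f(x)\ne0$ for some $x\in H$.
- **(R4)** $g^B_i(x)$ is defined and different from $f(x)$ for some $x$.

On $f[n]$, the learner spends $n$ steps on rejecting indices below $n$. It outputs a program for $g_i^B$, depending one-one on $i$, where $i$ is the least index not yet rejected. So it converges iff some index is never rejected. This is the case for every $f\in\mathcal B_\sqsubseteq$.

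Let $f\in\mathcal R$ be arbitrary, and let $i$ never be rejected. Suppose $g_i^B(x)$ is undefined. Then $x\notin Z(K)$, and by (R1) the function $\Phi_i$ is infinite on the cofinite set $Up(x)$. By (R2) and (R3), $f$ is $1$ on almost all of $K$ and $0$ on $H$. This contradicts inseparability. So $g_i^B$ is total, and it equals $f$ by (R4). Hence the learner is reliable and learns $\mathcal B_\sqsubseteq$.

Now assume that the condition fails. If infinitely many $Up(z)$ are finite, then $\mathbb N$ has infinitely many maximal elements by (F4). In this case Lemmas 5 and 11 give a measure with $\mathcal B_\sqsubseteq\notin BC$.

Otherwise, some $Up(z)=\{x_0<x_1<\cdots\}$ is infinite and has an infinite complement $R$. Let $Y$ be hypersimple and not high. Such sets exist, since every non-recursive r.e. degree contains a hypersimple set [6]. By [16, Theorem 11], for every such $Y$ we have $\mathcal U(Y)\notin\mathcal REX$. We use this for $\hat\Phi$ and an enumeration of $Y$ with timing $T_Y$.

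Put $T(x_n)=T_Y(n)$ and $\theta_e(x_n)=\hat\Phi_e(n)$. On $R$, let $T$ be undefined and let $\theta_e$ be $0$. Then replace each $\theta_e$ by its hull, which changes nothing if $\hat\Phi_e$ is total and monotone. Apply Lemma 11 with $q=0$. For $f\in\mathcal R$, let $f^*(x_n)=f(n)$ and let $f^*$ agree with $g$ on $R$. Then $f\in\mathcal U(Y)$ implies $f^*\in\mathcal B_\sqsubseteq$.

Suppose $M$ learns $\mathcal B_\sqsubseteq$ reliably. On input $f[n]$, compute $j=M(f^*[n])$ and output a program for $m\mapsto\varphi_j(x_m)$ that depends one-one on $j$. This learner converges on $f$ iff $M$ converges on $f^*$. So it learns $\mathcal U(Y)$ reliably, a contradiction. ∎

For example, under the componentwise order on $\mathbb N^2$ the class $\mathcal B_\sqsubseteq$ is always in $EX$, but it is not always in $\mathcal REX$.

## 6 Chains and Non-Recursive Sets

If $A$ is recursive, then $\mathcal U_\sqsubseteq(A)\in EX$ for every order and measure, by Lemma 2. If $\sqsubseteq$ is equality, then every non-recursive r.e. set is not even $BC$-learnable in this sense under some measure [16, Theorem 15]. We now determine all orders that behave like equality in this respect.

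THEOREM 15. (a) *If there are arbitrarily long finite chains, then there is a non-recursive r.e. set $A$ such that $\mathcal U_\sqsubseteq(A)\in BC$ for every enumeration and every measure.*

(b) *Otherwise, for every non-recursive r.e. set $A$ and every enumeration of it, there is a measure such that $\mathcal U_\sqsubseteq(A)\notin BC$.*

*Proof.* For (a), effectively find chains $F_0,F_1,\dots$ with $|F_n|=n+1$ and $\max F_n<\min F_{n+1}$. Let $B$ be the complement of their union, which is recursive.

The chain $F_n$ has $n+2$ final segments. Let $A\cap F_n$ be the smallest one whose characteristic function on $F_n$ is not a restriction of any of $\varphi_0,\dots,\varphi_n$, and let $A\cap B=\emptyset$. Further convergent computations can only enlarge this segment, so $A$ is r.e. Every recursive function differs from $c_A$ on almost every $F_n$. In particular, $A$ is not recursive.

Let $f\in\mathcal U_\sqsubseteq(A)$ and let $i$ be as in Lemma 1. Since $f\le c_A$, almost every $F_n$ contains an $x\in A$ with $f(x)=0$. Then $\Phi_i(x)<\infty$, and so $\Phi_i$ is finite on $F_n\setminus A$, which lies below $x$. Thus $g_i^B$ is a restriction of $f$ to a cofinite set. A learner that patches its current guess for $g_i^B$ with all data seen therefore $BC$-learns $f$.

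For (b), let the *height* of $x$ be the size of a longest chain with top $x$. Height is recursive and bounded. Let $m$ be the greatest number such that the elements of $A$ of height $m$ form a non-recursive set. Then the set $A^+$ of elements of $A$ of greater height is recursive.

Let $T$ be the given timing, and let $T'$ be its restriction to those $x$ of height $m$ with $T(x)>x$. The domain of $T'$ is non-recursive, since $\{x\mid T(x)\le x\}$ is recursive. Apply Lemma 4 to $T'$, with $d(x)=\infty$ at height $m$ and $d(x)=x$ elsewhere.

Raise $\eta_e(x)$ to $\max\{x,T(x)\}$ on $A^+$, and let $\theta_e$ be the hull of the result. At heights up to $m$, the functions $\theta_e$ and $\eta_e$ agree. Hence
$$[T\le\theta_e]=[T'\le\eta_e]+c_Y,\qquad\text{where }Y=A^+\cup\{x\mid T(x)\le x\}.$$
The assertion follows by (F2) and (F3). ∎

The learner in (a) never finds out where its last patch is needed. This cannot be repaired by a better choice of $A$.

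THEOREM 16. (a) *If there is an infinite recursive chain, then there is a non-recursive r.e. set $A$ such that $\mathcal U_\sqsubseteq(A)\in EX$ for every enumeration and every measure.*

(b) *If there is no infinite chain, then for every non-recursive r.e. set $A$ and every enumeration of it, there is a measure such that $\mathcal U_\sqsubseteq(A)\notin EX$.*

*Proof.* For (a), let $A$ be a non-recursive r.e. subset of the chain. No element of the chain is in $Z(A)$. So Lemma 2 applies with $B$ the complement of the chain.

For (b), let $C=\mathbb N$ if $Z(A)=\mathbb N$. Otherwise, the complement of $Z(A)$ has a maximal element $z$, and we let $C=Up(z)\setminus\{z\}$. In both cases $C$ is a recursive subset of $Z(A)$, and $A\cap C$ is not recursive.

There is an effective list of total machines such that every class in $EX$ is learned by one of them (cf. [12]). Against each $M$ in this list we run two clocks $t_0,t_1$ that take turns.

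For $b\in\{0,1\}$ we maintain a finite set $F_b$, a number $m_b$ and a program $e_b$. Initially $F_b=\emptyset$, $m_b=0$, and $e_b$ is the output of $M$ on the empty sequence. At any time exactly one $b$ is *waiting*. Let $T$ be the given timing, and let $f_{b,s}(x)=1$ if $T(x)\le\min\{s,t_b(x)\}$, and $f_{b,s}(x)=0$ otherwise. All values of $t_b$ below $s$ are assigned before stage $s$, so $f_{b,s}$ is known at that stage.

Stage $s$ consists of four steps.

1. If $s\in C$, put $s$ into $F_b$ for the $b$ that is not waiting.
2. For $b=0,1$: if $M(f_{b,s}[x])\ne e_b$ for some $x$ with $m_b<x\le s$, then *reset* $b$ by setting $F_b=\emptyset$, $m_b=s$ and $e_b=M(f_{b,s}[s])$.
3. For $b=0,1$: put $t_b(x)=s$ for all $x\le s$ outside $Up(F_b)$ that have no value yet.
4. Let $b$ be waiting. If $\varphi_{e_b}(x)$ converges to $f_{b,s}(x)$ within $s$ steps for all $x\in F_b$, then exchange the roles of $0$ and $1$.

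Here hypotheses are read in a fixed Gödel numbering, which does not affect $EX$-learnability.

By step 3, each $t_b$ is a clock. For every $M$, $b$, finite set $F$ and $j$, take the hull of the function that equals $\hat\Phi_j$ on $Up(F)$ and $t_b$ elsewhere. These hulls form a clock family, and $F=\emptyset$ gives $t_b$ itself. Choose a measure containing the family by (F3). Suppose that $M$ $EX$-learns $\mathcal U_\sqsubseteq(A)$, and put $f_b=[T\le t_b]=\lim_s f_{b,s}$.

Claim 1. *Each $b$ is reset only finitely often.*

After a reset at stage $s$, we have $t_b(x)\le s$ for all $x\le s$, and hence $f_b[s]=f_{b,s}[s]$. So each reset records a mind change of $M$ on $f_b$ between the old and the new value of $m_b$. Infinitely many resets would make $t_b$ total, and $M$ would diverge on $f_b\in\mathcal U_\sqsubseteq(A)$. This proves Claim 1.

By step 2, $M$ converges on $f_b$ to the final value of $e_b$. A number $x$ entering $F_b$ after the last reset does so at stage $x$ and stays there. So $t_b$ is infinite on $Up(x)$.

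Claim 2. *The roles are exchanged infinitely often.*

Suppose $b$ eventually waits forever. Then $F_b$ reaches a final value $F$, and $t_b$ is finite exactly outside $Up(F)$. Since $F\subseteq Z(A)$, the set $A\cap Up(F)$ is recursive, and some total $\hat\Phi_j$ majorizes $T$ on it. The corresponding hull is a total clock generating $f_b$. Hence $\varphi_{e_b}=f_b$, and the test in step 4 eventually succeeds. This contradiction proves Claim 2.

Now every sufficiently large $x\in C$ stays forever in $F_b$, for a $b$ that can be computed from $x$. This $b$ passes the test in step 4 infinitely often. Therefore $\varphi_{e_b}(x)=f_b(x)=c_A(x)$. Thus $A\cap C$ is recursive, a contradiction. ∎

Combining Theorems 15(a) and 16(b), we see that the two criteria differ on classes of approximations, although they lead to the same orders in Theorems 9 and 12.

COROLLARY 17. *If $\sqsubseteq$ is a disjoint union of chains of sizes $1,2,3,\dots$, then there are an r.e. set $A$ and a measure such that $\mathcal U_\sqsubseteq(A)\in BC\setminus EX$.*

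## 7 Conclusions

We have determined what monotonicity contributes to the learnability of approximations. It makes a divergent resource bound visible on a whole set $Up(x)$. This suffices for all r.e. sets exactly when $K'$ cannot compute an infinite antichain. The halting problem needs strictly less, and its reliable learnability needs much more. The orders fall into three groups with respect to measure-independent $BC$-learning. If chains have bounded length, only recursive sets have learnable approximations. If there is no infinite $K'$-recursive antichain, all r.e. sets do. In all remaining cases, some non-recursive sets do and others do not.

One gap remains. Theorem 16 does not cover orders that have infinite chains but no infinite recursive chain, and we do not know the exact condition there. It would also be interesting to study orders in which an element may have infinitely many predecessors, since the resource bound at such an element restricts infinitely many others.
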